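# Tail Risk in Pricing Experiments: A Short Proof by Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who runs a pricing experiment only once needs to know how likely it is to lose a fixed share of revenue. Simchi-Levi and Wang (2023) proved that, for their random shock design with parameter $\alpha$, this probability is $\exp(-\Omega(T^{1-2\alpha}/\log\log T))$ over $T$ periods. In this paper, we give a short and elementary proof, which also removes the factor $\log\log T$. We bound the pricing error on every sample path by three martingale averages, and then add up the periods with Minkowski's inequality. The resulting moment bound gives the tail risk and the expected regret at once. We also give short proofs of the two lower bounds showing that the design is optimal.

## 1. Introduction

Random changes of price reveal how demand responds, but they cost revenue. Small changes are cheap on average. They also leave the price effect poorly estimated, so an unlucky experiment may charge bad prices for a long time.

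Simchi-Levi and Wang (2023), henceforth SW, quantify this tension for a random shock design (`RSD`), which perturbs the greedy price in period $t$ by $\pm t^{-\alpha}$. Their main theorem on tail risk, Theorem 3 of their paper, states that for $\alpha\in(0,\frac14]$ and every $c>0$ the realized regret satisfies

$$\mathbb P\big(R^{\mathrm{RSD}}_\nu(T)\ge cT\big)=\exp\Big(-\Omega\Big(\frac{T^{1-2\alpha}}{\log\log T}\Big)\Big).\tag{1}$$

The difficulty they identify is that estimates from different periods share their data and are strongly dependent. This raises the question of *whether a proof has to deal with that dependence at all*. We show that it does not.

### 1.1. Main results and contribution

Our contribution is a simpler proof of (1), given completely in Section 4.1.1. We also prove SW's other three theorems and keep their numbering.

**Between expected revenue and tail risk.** For the same design and assumptions, we show that

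$$\big\|R^{\mathrm{RSD}}_\nu(T)\big\|_q\le K\big(T^{1-2\alpha}+qT^{2\alpha}\big)\qquad\text{for all }q\ge1 .$$

The case $q=1$ bounds the expected regret. Taking $q$ of order $T^{1-2\alpha}$ gives (1) without the $\log\log T$.

SW split the regret into four terms by union bounds. Beyond martingale concentration, they then need two further estimates, and our proof eliminates both.

- Their Eq. (7) is a tail bound for the accumulated least squares error. We replace it with the deterministic inequality (7) below, which follows in two lines from the normal equations, even when the empirical Gram matrix is singular.
- Their Lemma 3 sums the dependent slope errors by dividing the threshold among the periods, at the cost of the $\log\log T$. We replace it with the triangle inequality in $L^q$.

No union bound or matrix concentration inequality remains. This comparison is with the proof laid out in SW's Section 4.1.1, the only one known to us. We have not seen the detailed proofs in their full version (Simchi-Levi & Wang, 2025).

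**Between causal inference and expected revenue.** SW's bound on the estimation error is an intermediate step of the same proof. We derive their lower bound on error times regret from the Cramér–Rao inequality along one curve of instances.

### 1.2. Literature Review

**Pricing with random perturbations.** The random shock method and its instrumental variable estimator are due to Nambiar et al. (2019), who bound the expected regret for $\alpha=\frac14$. SW introduce the parameter $\alpha$ and the tail analysis. From these papers we take the separation of pricing error from demand noise and the martingale form of the slope error, both rederived below. Related perturbed greedy policies are studied by Walton and Zhang (2020) and Zhao et al. (2024).

**Tails of the regret.** Fan and Glynn (2021) and Simchi-Levi et al. (2023) bound regret tails in bandits from below by a change of measure, and Section 4.3 follows their method. Describing exponential tails by the growth of moments is a textbook technique (Vershynin, 2018, Chapter 2).

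**Regret and information.** Our lower bounds use demand curves that cross at an optimal price, as in Broder and Rusmevichientong (2012). Keskin and Zeevi (2014) relate Fisher information in this direction to regret. Reading the Cramér–Rao bound as a differential inequality for the bias goes back to Hodges and Lehmann (1951). Ma et al. (2026) prove related product bounds for confidence intervals in bandits.

We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For a vector or matrix, $|\cdot|$ is the Euclidean norm of its entries. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $\alpha$ and the parameters $d,\sigma,c_0,\underline b,\overline b,\underline p,\overline p$ below. In particular, $C$ never depends on the instance, the period, $T$ or $q$.

## 2. Formulation

In period $t$ the seller sees a context $x_t\in[0,1]^d$ with first coordinate $1$, charges $p_t\in[\underline p,\overline p]$, where $0\le\underline p<\overline p$, and observes $d_t=D_t(p_t)$. Demand is

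$$D_t(p)=bp+\theta^\top x_t+\varepsilon_t .$$

The contexts are i.i.d. The noises are i.i.d. and centered, with $\mathbb Ee^{\lambda\varepsilon_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. Contexts, noises and the seller's randomization are independent. A design $\pi$ chooses $p_t$ from the past data and $x_t$, and an estimator $\hat b_t\in[\underline b,\overline b]$ uses the same information.

**Assumption 1.** (i) $\underline b\le b\le\overline b<0$ and $\theta\in[-1,1]^d$. (ii) The matrix $M=\mathbb E[x_tx_t^\top]$ satisfies $\lambda_{\min}(M)\ge c_0>0$.

**Assumption 2.** The optimal price $p_t^*=-\theta^\top x_t/(2b)$ lies in $[\underline p,\overline p]$.

We require Assumption 2 only for the instance's own $b$. Let $\mathcal E_0$ be the class of instances $\nu$ satisfying both assumptions.

**Causality.** The estimation error is $e_\nu^2(\hat b_t)=\mathbb E(\hat b_t-b)^2$.

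**Revenue.** Let $g_t=p_t^*-p_t$, so that $|g_t|\le\overline p$. Substituting $\theta^\top x_t=-2bp_t^*$ shows that the realized regret is

$$R_\nu^\pi(T):=\sum_{t=1}^T\big(p_t^*D_t(p_t^*)-p_tD_t(p_t)\big)=|b|\sum_{t=1}^Tg_t^2+\sum_{t=1}^Tg_t\varepsilon_t.\tag{2}$$

Its expectation is $\mathcal R_\nu^\pi(T)=|b|\,\mathbb E\sum_tg_t^2$.

**Risk.** The tail risk at level $c>0$ is $\sup_{\nu\in\mathcal E_0}\mathbb P(R_\nu^\pi(T)\ge cT)$.

**Remark.** Lower bounds must exclude trivial classes, such as those with $\underline b=\overline b$. We call $\mathcal E_0$ *nondegenerate* if $\sigma>0$ and it contains an instance with $\theta\ne0$ that stays in $\mathcal E_0$ when $b$ and $\theta$ are multiplied by any two scalars near $1$. Every nonempty class with $\sigma>0$, $\underline b<\overline b$ and $2|\overline b|\underline p<1$ qualifies, with $\theta$ a multiple of $(1,0,\dots,0)$. The upper bounds do not use this condition.

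## 3. Between Causal Inference and Expected Revenue

This section proves the lower bound on error times regret and recalls the design that attains it. The proof of the main theorem needs only Algorithm 1 from this section.

### 3.1. A Lower Bound

**Theorem 1.** *If $\mathcal E_0$ is nondegenerate, there is $\kappa>0$ such that, for every $T\ge1$, every design $\pi$ and every estimator $\hat b_T$,*

$$\sup_{\nu\in\mathcal E_0}e_\nu^2(\hat b_T)\,\mathcal R_\nu^\pi(T)\ge\kappa .$$

*Proof.* Take $(b,\theta)$ and its context law from the definition of nondegeneracy. For $\lambda$ in a small open interval $I\subset(\frac12,2)$ around $1$, the instance $(\lambda^2b,\lambda\theta)$ with $N(0,\sigma^2)$ noise lies in $\mathcal E_0$. Write $e_\lambda^2$ and $\mathcal R_\lambda$ for its error and expected regret.

The derivative in $\lambda$ of the mean demand at $(p_t,x_t)$ is $2\lambda bp_t+\theta^\top x_t=-2\lambda bg_t$, where $g_t$ refers to instance $\lambda$. The score of the data is therefore $Z=-2\lambda b\sigma^{-2}\sum_tg_t\varepsilon_t$. It has mean zero and variance $4|b|\mathcal R_\lambda/\sigma^2$.

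Let $m(\lambda)=\mathbb E_\lambda\hat b_T$. We may differentiate under the integral, since $\hat b_T$ is bounded and the Gaussian means and their derivatives are bounded. By Cauchy–Schwarz,

$$m'(\lambda)^2=\big(\mathbb E_\lambda[(\hat b_T-\lambda^2b)Z]\big)^2\le4|b|\,e_\lambda^2\mathcal R_\lambda/\sigma^2 .$$

If $e_\lambda^2\mathcal R_\lambda\ge|b|\sigma^2/16$ for some $\lambda\in I$, we are done. Otherwise $|m'|\le|b|/2$ on $I$, so the bias $m(\lambda)-\lambda^2b$ has derivative at least $|b|/2$.

Fix three points of $I$. Their biases are at least $2\gamma$ apart, for some $\gamma>0$ independent of $\pi$, $\hat b_T$ and $T$. Since $\theta^\top M\theta>0$, we can choose $\gamma$ so that their first-period optimal prices $-\theta^\top x_1/(2\lambda b)$ are also at least $2\gamma$ apart in $L^2$.

At most one of the three has absolute bias below $\gamma$. The law of $(x_1,p_1)$ does not depend on $\lambda$, so at most one has $\|g_1\|_2<\gamma$. A remaining point satisfies $e_\lambda^2\mathcal R_\lambda\ge|\overline b|\gamma^4$. $\square$

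### 3.2. The random shock design

**Algorithm 1** (`RSD`, from SW). Fix $\alpha\in[0,\frac14]$ and let $\delta_t=t^{-\alpha}\wedge\frac{\overline p-\underline p}{2}$. Start from $\hat b_1=(\underline b+\overline b)/2$ and $\hat\theta_1=0$. In period $t$:

1. Compute $p_t^u=-\hat\theta_t^\top x_t/(2\hat b_t)$ and its projection $p_t^g$ onto $[\underline p+\delta_t,\overline p-\delta_t]$.
2. Charge $p_t=p_t^g+\Delta_t$, where $\Delta_t=\pm\delta_t$ has an independent fair sign.
3. Let $\hat b_{t+1}$ be the projection of $\sum_{s\le t}\Delta_sd_s\big/\sum_{s\le t}\delta_s^2$ onto $[\underline b,\overline b]$.
4. Let $\hat\theta_{t+1}$ be any minimizer of $\sum_{s\le t}(d_s-\hat b_{t+1}p_s-\vartheta^\top x_s)^2$ over $\vartheta\in\mathbb R^d$.

SW write $\delta_t=t^{-\alpha}$. The cap acts only when that choice would make the interval in line 1 empty. In all cases $t^{-\alpha}\lesssim\delta_t\le t^{-\alpha}$.

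**Theorem 2.** *For $\alpha\in[0,\frac14]$ and every $\nu\in\mathcal E_0$, `RSD` satisfies* (i) $e_\nu^2(\hat b_t)\lesssim t^{2\alpha-1}$ *for all $t$, and* (ii) $\mathcal R_\nu^{\mathrm{RSD}}(T)\lesssim T^{1-2\alpha}$.

Thus `RSD` attains the bound of Theorem 1 up to a constant. Section 4.2 reads Theorem 2 off the proof of the main theorem.

## 4. Between Expected Revenue and Tail Risk

Section 4.1 proves the main theorem. Section 4.2 draws its consequences for estimation, and Section 4.3 shows that its exponent has the best possible order.

### 4.1. Tail Risk of `RSD`

**Theorem 3 (main theorem).** *Let $\alpha\in(0,\frac14]$. There is a constant $K$, depending only on $\alpha$ and the parameters of $\mathcal E_0$, such that for all $\nu\in\mathcal E_0$, $T\ge1$ and real $q\ge1$,*

$$\big\|R_\nu^{\mathrm{RSD}}(T)\big\|_q\le K\big(T^{1-2\alpha}+qT^{2\alpha}\big).\tag{3}$$

*Consequently, for every $c>0$ and every $T$ with $T^{2\alpha}\ge2eK/c$,*

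$$\sup_{\nu\in\mathcal E_0}\mathbb P\big(R_\nu^{\mathrm{RSD}}(T)\ge cT\big)\le\exp\Big(-\frac{c\,T^{1-2\alpha}}{2eK}\Big).\tag{4}$$

#### 4.1.1. Proof of Theorem 3

We use one standard fact, the Azuma–Hoeffding inequality in moment form. Say that a term $\xi_s$ of an adapted sequence has *proxy* $v_s$, a constant, if $\mathbb E[e^{\lambda\xi_s}\mid\mathcal F_{s-1}]\le e^{\lambda^2v_s/2}$ for all $\lambda$. Here $\mathcal F_s$ records everything up to the end of period $s$. A conditionally centered variable bounded by $a$ has proxy $a^2$, by convexity and $\cosh y\le e^{y^2/2}$.

**Lemma 1.** *If $\xi_1,\dots,\xi_n$ have proxies with sum $v>0$, then $\|\sum_s\xi_s\|_q\le2\sqrt{qv}$ for all $q\ge1$.*

*Proof.* Let $X=\sum_s\xi_s$ and $\lambda=\sqrt{q/v}$. Successive conditioning gives $\mathbb Ee^{\pm\lambda X}\le e^{q/2}$. Since $y\le e^{y-1}$, we get $\mathbb E(\lambda|X|/q)^q\le e^{-q}\,\mathbb Ee^{\lambda|X|}\le2$. $\square$

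**Step 1: the pricing error on every sample path.** Fix $t=n+1\ge2$. Put $m_s=bp_s^g+\theta^\top x_s$, so that $|m_s|\lesssim1$, and define

$$U=\frac{\sum_{s\le n}\Delta_s(m_s+\varepsilon_s)}{\sum_{s\le n}\delta_s^2},\qquad V=\frac1n\sum_{s\le n}x_s\varepsilon_s,\qquad W=\frac1n\sum_{s\le n}(x_sx_s^\top-M).$$

We claim that

$$|g_t|\lesssim\delta_t+|U|+|V|+|W|.\tag{5}$$

Since $d_s=b\Delta_s+m_s+\varepsilon_s$, the estimate $\hat b_t$ is the projection of $b+U$ onto an interval containing $b$. Hence

$$|\hat b_t-b|\le|U|.\tag{6}$$

With $z=\hat\theta_t-\theta$, the normal equations for line 4 of the algorithm read

$$Mz=-Wz+V+(b-\hat b_t)\frac1n\sum_{s\le n}p_sx_s .$$

Take norms, use $|Mz|\ge c_0|z|$, and divide by $1\vee|z|$. This gives

$$c_0\,(1\wedge|z|)\le|W|+|V|+\overline p\sqrt d\,|U|.\tag{7}$$

The projection in line 1 is 1-Lipschitz and moves $p_t^*$ by at most $\delta_t$. The shock adds another $\delta_t$. Therefore

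$$|g_t|\le2\delta_t+|p_t^u-p_t^*|=2\delta_t+\frac{|z^\top x_t+2(\hat b_t-b)p_t^*|}{2|\hat b_t|}\lesssim\delta_t+|U|+|z| .$$

Since also $|g_t|\le\overline p$, we may replace $|z|$ by $1\wedge|z|$ in the last bound. Now (7) gives (5).

**Step 2: moments in one period.** Integrating first over $\varepsilon_s$, and then over the sign of $\Delta_s$, shows that $\Delta_s(m_s+\varepsilon_s)$ has proxy $\lesssim\delta_s^2$. Each entry of $x_s\varepsilon_s$ has proxy $\sigma^2$, and each entry of $x_sx_s^\top-M$ has proxy $1$. Applying Lemma 1 entry by entry, and using $n\ge t/2$, we get

$$\|U\|_q^2\lesssim\frac{q}{\sum_{s\le n}\delta_s^2}\lesssim q\,t^{2\alpha-1},\qquad\|V\|_q^2+\|W\|_q^2\lesssim\frac qt.\tag{8}$$

By (5) and (8), with $2q$ in place of $q$,

$$\|g_t^2\|_q=\|g_t\|_{2q}^2\lesssim t^{-2\alpha}+q\,t^{2\alpha-1}.$$

This also holds for $t=1$, because $|g_1|\le\overline p$.

**Step 3: summing over periods.** The error $g_t$ is determined before $\varepsilon_t$ is drawn, so $g_t\varepsilon_t$ has proxy $\overline p^2\sigma^2$. Apply Minkowski's inequality to (2), and Lemma 1 to its last sum:

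$$\big\|R_\nu^{\mathrm{RSD}}(T)\big\|_q\lesssim\sum_{t=1}^T\big(t^{-2\alpha}+q\,t^{2\alpha-1}\big)+\sqrt{qT}\lesssim T^{1-2\alpha}+qT^{2\alpha}.$$

The last step uses that $\sqrt{qT}$ is the geometric mean of the two final terms. This proves (3).

Finally, take $q=cT^{1-2\alpha}/(2eK)$. If $T^{2\alpha}\ge2eK/c$, then $q\ge T^{1-4\alpha}\ge1$, and the right side of (3) is at most $cT/e$. Markov's inequality for the $q$-th power gives $\mathbb P(R_\nu^{\mathrm{RSD}}(T)\ge cT)\le e^{-q}$, which is (4). $\square$

### 4.2. Between Causal Inference and Tail Risk

*Proof of Theorem 2.* Steps 1 and 2 also hold for $\alpha=0$. Part (i) follows from (6) and (8) with $q=2$, and is trivial for $t=1$. For $\alpha>0$, part (ii) is (3) with $q=1$, since $2\alpha\le1-2\alpha$. For $\alpha=0$ it follows from $|g_t|\le\overline p$. $\square$

The proof also makes visible SW's observation that the price effect is the bottleneck for risk. In Step 3, the averages $V$ and $W$ contribute only $\mathcal O(q\log(eT))$, and the demand noise contributes $\mathcal O(\sqrt{qT})$. Both are $o(T)$ when $q$ is of order $T^{1-2\alpha}$. Only the contribution $qT^{2\alpha}$ of the slope error $U$ reaches order $T$.

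### 4.3. A Lower Bound

**Theorem 4.** *If $\mathcal E_0$ is nondegenerate, there are instances $\nu,\nu'\in\mathcal E_0$ and constants $c_1,C,T_0>0$ such that, for every design $\pi$, every $T\ge T_0$ and every $0<c\le c_1$,*

$$\mathbb P_\nu\big(R_\nu^\pi(T)\ge cT\big)\vee\mathbb P_{\nu'}\big(R_{\nu'}^\pi(T)\ge cT\big)\ge\tfrac14\exp\big(-C\,\mathcal R_\nu^\pi(T)\big).$$

*For prices in $[\frac34,2]$ and slopes in $[-1,-\frac16]$, one can take $c_1=\frac1{100}$.*

SW's Theorem 4 is the case of these ranges with $c\le\frac1{768}$ and expected regret $\mathcal O(T^{1-2\alpha})$.

*Proof.* Choose $\nu=(b,\theta)$ and $\nu'=(b',\theta')=((1+2h)b,(1+h)\theta)$ in $\mathcal E_0$, with $\theta\ne0$, $h\ne0$, a common context law and $N(0,\sigma^2)$ noise. Let $p_t^*$ and $g_t$ refer to $\nu$. At $(p_t,x_t)$, the mean demand under $\nu'$ minus that under $\nu$ is $-2hbg_t$. The chain rule for relative entropy gives

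$$\mathrm{KL}(\mathbb P_\nu\,\|\,\mathbb P_{\nu'})=2h^2|b|\,\mathcal R_\nu^\pi(T)/\sigma^2.\tag{9}$$

The optimal price under $\nu'$ is $p_t^*+w_t$, where the $w_t=-hp_t^*/(1+2h)$ are bounded and i.i.d. Put $\rho=|b'|\,\mathbb Ew_1^2>0$. By (2), the regret under $\nu'$ equals the statistic

$$Y=\sum_t\Big(|b'|(g_t+w_t)^2+(g_t+w_t)\big(d_t-b'p_t-\theta'^\top x_t\big)\Big).$$

Under $\nu$, the last factor equals $\varepsilon_t+2hbg_t$. Since $g_t$ and $w_t$ are bounded, there is a constant $L$ such that

$$Y\ge|b'|\sum_tw_t^2+\sum_t(g_t+w_t)\varepsilon_t-L\sum_t|g_t|.\tag{10}$$

Choose $c_1>0$ with $3c_1+L\sqrt{2c_1/|b|}\le\rho$. It suffices to treat $c=c_1$, and we may assume $\mathbb P_\nu(R_\nu^\pi(T)\ge cT)<\frac14$.

The sums $\sum g_t\varepsilon_t$, $\sum(g_t+w_t)\varepsilon_t$ and $|b'|\sum w_t^2$ have variance $\mathcal O(T)$, uniformly in $\pi$. By Chebyshev's inequality, for large $T$ the following event has $\mathbb P_\nu$-probability at least $\frac12$: each sum is within $cT$ of its mean, and $R_\nu^\pi(T)<cT$.

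On this event, (2) gives $|b|\sum g_t^2\le2cT$, so $\sum|g_t|\le T\sqrt{2c/|b|}$, and (10) gives $Y\ge cT$. Thus $A=\{Y\ge cT\}$ has $\mathbb P_\nu(A)\ge\frac12$. By the data processing inequality for the indicator of $A$,

$$\mathrm{KL}(\mathbb P_\nu\,\|\,\mathbb P_{\nu'})\ge\tfrac12\log\frac1{\mathbb P_{\nu'}(A)}-\log2 .$$

With (9), this proves the bound for $C=4h^2|b|/\sigma^2$.

For the stated ranges, take $b=-\frac12$, $\theta=(1,0,\dots,0)$ and $h=-\frac13$. The demand curves are $1-\frac p2$ and $\frac23-\frac p6$, with optimal prices $1$ and $2$. Under $\nu$, each summand of $Y$ is $\frac16+\frac23g_t+\frac12g_t^2+(g_t+1)\varepsilon_t$. So $\rho=\frac16$, we may take $L=\frac23$, and $c_1=\frac1{100}$ works because $\frac3{100}+\frac2{15}<\frac16$. $\square$

Theorems 2, 3 and 4 together leave no logarithmic gap.

**Corollary 1.** *Let $\mathcal E_0$ be nondegenerate, $\alpha\in(0,\frac14]$ and $0<c\le c_1$. The tail risk of `RSD` at level $c$ is $\exp(-\Theta(T^{1-2\alpha}))$. Every design with worst-case expected regret $\mathcal O(T^{1-2\alpha})$ has tail risk at least $\exp(-\mathcal O(T^{1-2\alpha}))$.*

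## 5. Discussion

Two features keep the proof of Theorem 3 short. First, prices are bounded, so only the truncated error $1\wedge|\hat\theta_t-\theta|$ matters, and the population matrix $M$ controls it directly. Second, Minkowski's inequality holds under arbitrary dependence. Corollary 1 shows that ignoring the dependence costs only a constant factor in the exponent.

The moment bound also covers thresholds below order $T$. By (3) and Markov's inequality, the regret exceeds $eK(T^{1-2\alpha}+qT^{2\alpha})$ with probability at most $e^{-q}$, for every $q\ge1$. We have not optimized the dependence of $K$ on $d$ or $c_0$. Like SW, we rely on linear demand and on Assumption 1(ii).

## 6. Conclusion

The tail risk theorem of Simchi-Levi and Wang follows from one pathwise bound on the pricing error, the Azuma–Hoeffding inequality and the triangle inequality. The same argument gives the estimation error and expected regret of their design, and shows that the exact order of its tail exponent is $T^{1-2\alpha}$.

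## References

Broder, J. and Rusmevichientong, P. Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4):965–980, 2012.

Fan, L. and Glynn, P. W. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

Hodges, J. L., Jr. and Lehmann, E. L. Some applications of the Cramér–Rao inequality. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

Keskin, N. B. and Zeevi, A. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5):1142–1167, 2014.

Ma, W., Cai, T. T., and Wei, Y. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

Nambiar, M., Simchi-Levi, D., and Wang, H. Dynamic learning and pricing with model misspecification. *Management Science*, 65(11):4980–5000, 2019.

Simchi-Levi, D. and Wang, C. Pricing experimental design: Causal effect, expected revenue and tail risk. In *Proceedings of the 40th International Conference on Machine Learning*, PMLR 202:31788–31799, 2023.

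Simchi-Levi, D. and Wang, C. Pricing experimental design: Causal effect, expected revenue and tail risk. *Management Science*, doi:10.1287/mnsc.2023.03209, 2025.

Simchi-Levi, D., Zheng, Z., and Zhu, F. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Walton, N. and Zhang, Y. Perturbed pricing. arXiv:2010.12300, 2020.

Zhao, Z., Jiang, F., and Yu, Y. Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424, 2024.
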